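# A short proof of the oracle inequality for model selection in high-dimensional mixtures of experts via a single finite cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Nguyen, Nguyen and Chamroukhi (2023) stated a non-asymptotic oracle inequality for penalized maximum likelihood selection among polynomial softmax-gated block-diagonal mixture of experts (PSGaBloME) models, where the list of candidates may depend on the data. Their proof combines bracketing entropy computations with a general theorem based on chaining. We give a self-contained proof from two elementary lemmas. The first compares a log-likelihood ratio with its mean at a data-dependent index, and serves for both the estimator and the oracle. The second dominates each model, up to a factor $e^{1/N}$, by finitely many densities. All constants are explicit, and the remainder depends on the logarithm of the Kraft sum rather than its square. We also track the optimization tolerances, and show by an example that they cannot be ignored in the constants.

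**Keywords:** Mixture of experts, penalized maximum likelihood, oracle inequality, random model collection, low rank estimation, exponential moments.

## 1. Introduction

The aim of this work is to prove, by elementary means, the main theorem of Nguyen et al. (2023), hereafter NNNC. That theorem concerns the estimation of a conditional density by a mixture of experts (MoE; Jacobs et al., 1991) whose structure is chosen from the data. It says that a penalty of order $\ln N$ per parameter selects a model that is nearly as good as the best candidate.

### 1.1. MoE models and their selection

**The models.** We observe independent pairs $(\mathbf X_n,\mathbf Y_n)_{n\in[N]}$ in $[0,1]^P\times\mathbb R^Q$. The laws of the $\mathbf X_n$ are arbitrary and may differ. Given $\mathbf X_n$, the response $\mathbf Y_n$ has an unknown density $s_0(\cdot\mid\mathbf X_n)$. A PSGaBloME density has the form

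$$
s(\mathbf y\mid\mathbf x)=\sum_{k=1}^K g_k(\mathbf x)\,\phi\big(\mathbf y;\mathbf v_k(\mathbf x),\boldsymbol\Sigma_k\big),\qquad g_k(\mathbf x)=\frac{e^{w_k(\mathbf x)}}{\sum_{l=1}^Ke^{w_l(\mathbf x)}},\tag{1}
$$

where $\phi$ is the Gaussian density and

$$
w_k(\mathbf x)=\sum_{\boldsymbol\alpha\in\mathcal W}\omega_{k\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha},\qquad \mathbf v_k(\mathbf x)=\boldsymbol\upsilon_{k0}+\sum_{d=1}^{D_V}\boldsymbol\Upsilon_{kd}\mathbf x^d.\tag{2}
$$

Here $\mathcal W$ indexes a finite set of monomials, and $\mathbf x^d$ is the coordinatewise power.

**The selection problem.** One must choose the number of experts, the degrees, the relevant variables, the ranks of the $\boldsymbol\Upsilon_{kd}$ and the blocks of the $\boldsymbol\Sigma_k$. There are too many possibilities to fit them all, so a preliminary method such as the Lasso produces a shortlist. The best model on that list, called the oracle, is therefore random.

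### 1.2. Related works

NNNC deduce their result from the model selection theorem of Devijver (2015). That theorem extends Massart (2007, Theorem 7.11) and Cohen and Le Pennec (2011) to random collections, following Meynet and Maugis-Rabusseau (2012). It rests on a maximal inequality under bracketing, obtained by chaining, together with a peeling argument and a separate Bernstein bound for the oracle. NNNC check its entropy hypothesis through a proposition and eight lemmas. We know of no proof of their theorem by another route. The recent MoE oracle inequalities of He et al. (2026) and Ghosh et al. (2026) concern the regression function rather than the conditional density.

Our method belongs to the information-theoretic tradition of Barron and Cover (1991) and Zhang (2006), from which we take exponential moments summed against a prior, and one-sided brackets. Cohen and Le Pennec (2011, Section 2.4) already noted that this method gives a comparable bound for a discretized estimator under a Bhattacharyya–Rényi loss. Here we carry it out for the original estimator, the Jensen–Kullback–Leibler loss, every leading constant above one, and a random oracle.

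The individual devices are also known. Mixing a candidate with the true density is classical (van de Geer, 2000; Massart, 2007). Moment bounds for log-likelihood ratios in terms of divergences appear in Devijver (2015), Grünwald and Mehta (2020) and Kaji (2026). For selection in a finite family, see Mitchell and van de Geer (2008) and Russo and Zou (2016). Gaussian dilations were used by Genovese and Wasserman (2000) and Maugis and Michel (2011), and nets on low-rank factors by Candès and Plan (2011) and Devijver (2017). NNNC use these last two devices as well.

### 1.3. Main contributions

We prove the oracle inequality using only Jensen's inequality, calculus and linear algebra. Three observations make this possible.

1. The penalty already pays $\ln N$ per parameter. This is the cost of one grid whose mesh is of order $1/N$, so chaining is unnecessary.
2. The Jensen–Kullback–Leibler loss is a Kullback–Leibler divergence to a density bounded below by a multiple of $s_0$. The oracle densities have the same property by assumption. One two-sided lemma therefore handles both.
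3. Only upper brackets are needed, and parameters may be overcounted by a factor of two. Gates, low-rank matrices and covariance blocks can then share a single cubic grid.

**Notations.** We write $[N]=\{1,\dots,N\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, $a_+=a\vee0$ and $\ln_+a=(\ln a)_+$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\preceq$ the semidefinite order. We put $\|\mathbf z\|_{\boldsymbol\Sigma}^2=\mathbf z^\top\boldsymbol\Sigma^{-1}\mathbf z$.

**Paper organization.** Section 2 describes the models, Section 3 states the result, and Section 4 concludes. Appendix A derives the theorem from two lemmas, which are proved in Appendix B. Appendix C contains the example on tolerances, which the proof does not use.

## 2. Collection of PSGaBloME models

### 2.1. Relevant variables, ranks and blocks

A model is indexed by $\mathbf m=(K,D_W,D_V,\mathbf B,J,\mathbf R)$. The set $J\subset[P]\times[Q]$ lists the relevant input–output pairs. Let $J_{in}$ be its projection on $[P]$, and let $j=\operatorname{card}(J_{in})$. The model $\mathcal S_{\mathbf m}$ consists of the densities (1)–(2) that satisfy the bounds of Section 3.1 and the following constraints.

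- The monomials in $\mathcal W$ have degree at most $D_W$ and involve only the variables in $J_{in}$. They may be the constant and the pure powers, or may include all interactions. We cover both versions considered by NNNC.
- The matrix $\boldsymbol\Upsilon_{kd}\in\mathbb R^{Q\times P}$ vanishes outside the columns $J_{in}$ and has rank $R_{kd}\in[j\wedge Q]$.
- The matrix $\boldsymbol\Sigma_k$ is block-diagonal along the partition $B_k$ of $[Q]$.

The number of free parameters is

$$
\dim(\mathcal S_{\mathbf m})=(K-1)\operatorname{card}(\mathcal W)+KQ+\sum_{k,d}R_{kd}(Q+j-R_{kd})+\sum_k\sum_{b\in B_k}\binom{\operatorname{card}(b)+1}{2}.\tag{3}
$$

### 2.2. Deterministic and random collections

Let $\mathcal M$ be the finite set of indices with $K\le K^*$, $D_W\le D_W^*$ and $D_V\le D_V^*$. Let $\widetilde{\mathcal M}\subset\mathcal M$ be any nonempty random subset. Its dependence on the data is unrestricted, so the subcollections built by NNNC are included. As usual, this subset and the estimators below are taken to be measurable.

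## 3. Main theoretical result

### 3.1. Boundedness conditions

As in NNNC (Section 3.1), the coefficients, including the intercepts, lie in a compact set:

$$
|\omega_{k\boldsymbol\alpha}|\le C_{\boldsymbol\omega},\qquad \|\boldsymbol\upsilon_{k0}\|_\infty\vee\|\boldsymbol\Upsilon_{kd}\|_\infty\le C_{\boldsymbol\Upsilon},\qquad c_{\boldsymbol\Sigma}\mathbf I\preceq\boldsymbol\Sigma_k\preceq C_{\boldsymbol\Sigma}\mathbf I,\tag{4}
$$

with $c_{\boldsymbol\Sigma}>0$. These bounds enter the result only through

$$
A=\max\big\{1,\,C_{\boldsymbol\omega},\,\sqrt Q\,C_{\boldsymbol\Upsilon},\,C_{\boldsymbol\Sigma},\,1/c_{\boldsymbol\Sigma}\big\},\qquad C_0=3\ln\Big(6A\max_{\mathbf m\in\mathcal M}\dim(\mathcal S_{\mathbf m})\Big).\tag{5}
$$

### 3.2. Loss functions and the penalized estimator

For a conditional density $t$ and $\rho\in(0,1)$, put $t^{(\rho)}=(1-\rho)s_0+\rho t$. The tensorized Kullback–Leibler and Jensen–Kullback–Leibler divergences are

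$$
\mathrm{KL}^{\otimes\mathrm n}(s_0,t)=\frac1N\sum_{n=1}^N\mathbb E\,\mathrm{KL}\big(s_0(\cdot\mid\mathbf X_n),t(\cdot\mid\mathbf X_n)\big),\qquad \mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,t)=\frac1\rho\,\mathrm{KL}^{\otimes\mathrm n}\big(s_0,t^{(\rho)}\big).
$$

They are deterministic functionals of $t$, and become random when evaluated at an estimator. We abbreviate

$$
L(t)=\sum_{n=1}^N\ln\frac{s_0(\mathbf Y_n\mid\mathbf X_n)}{t(\mathbf Y_n\mid\mathbf X_n)},\qquad \Lambda(t)=N\,\mathrm{KL}^{\otimes\mathrm n}(s_0,t).
$$

Thus $\Lambda(t)=\mathbb EL(t)$ for deterministic $t$, and $L$ is the negative log-likelihood up to a term that does not depend on $t$.

Fix tolerances $\eta,\eta'\ge0$ and a penalty $\mathrm{pen}:\mathcal M\to\mathbb R_+$. A penalized maximum likelihood estimator (PMLE) is any $\widehat s_{\widehat{\mathbf m}}$, where $\widehat s_{\mathbf m}\in\mathcal S_{\mathbf m}$ and $\widehat{\mathbf m}\in\widetilde{\mathcal M}$ satisfy

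$$
L(\widehat s_{\mathbf m})\le\inf_{t\in\mathcal S_{\mathbf m}}L(t)+\eta\qquad\text{for all }\mathbf m\in\widetilde{\mathcal M},\tag{6}
$$

$$
L(\widehat s_{\widehat{\mathbf m}})+\mathrm{pen}(\widehat{\mathbf m})\le\min_{\mathbf m\in\widetilde{\mathcal M}}\big\{L(\widehat s_{\mathbf m})+\mathrm{pen}(\mathbf m)\big\}+\eta'.\tag{7}
$$

### 3.3. Oracle inequality

**Theorem 1.** *Suppose that, for some $\tau>0$ and $\epsilon_{KL}\ge0$, each model $\mathcal S_{\mathbf m}$, $\mathbf m\in\mathcal M$, contains a density $\bar s_{\mathbf m}$ with*

$$
\mathrm{KL}^{\otimes\mathrm n}(s_0,\bar s_{\mathbf m})\le\inf_{t\in\mathcal S_{\mathbf m}}\mathrm{KL}^{\otimes\mathrm n}(s_0,t)+\frac{\epsilon_{KL}}N,\qquad \bar s_{\mathbf m}\ge e^{-\tau}s_0.\tag{8}
$$

*Given $\rho\in(0,1)$ and $C_1>1$, set*

$$
\beta=\frac{C_1-1}{C_1+1},\qquad \kappa=\frac6{\beta^2\rho(1-\rho)},\qquad C_2=\frac4{\beta(1-\beta)\rho(1-\rho)}.
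$$

*Let $\xi_{\mathbf m}\ge0$ be weights with Kraft sum $\Xi=\sum_{\mathbf m\in\mathcal M}e^{-\xi_{\mathbf m}}$, and suppose that*

$$
\mathrm{pen}(\mathbf m)\ge\kappa\big[(C+\ln N)\dim(\mathcal S_{\mathbf m})+(1\vee\tau)\xi_{\mathbf m}\big]\qquad\text{for all }\mathbf m\in\mathcal M.\tag{9}
$$

*(i) If $C\ge C_0$, every PMLE satisfies*

$$
\begin{aligned}
\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s_{\widehat{\mathbf m}})\le{}&C_1\,\mathbb E\Big[\min_{\mathbf m\in\widetilde{\mathcal M}}\Big(\inf_{t\in\mathcal S_{\mathbf m}}\mathrm{KL}^{\otimes\mathrm n}(s_0,t)+\frac{\mathrm{pen}(\mathbf m)}N\Big)\Big]\\
&+C_2(1\vee\tau)\frac{\ln_+\Xi}N+C_1\frac{\epsilon_{KL}+\eta+\eta'}N.
\end{aligned}\tag{10}
$$

*(ii) If $C\ge C_0\vee(\epsilon_{KL}+\eta+\eta')$, every PMLE satisfies*

$$
\begin{aligned}
\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s_{\widehat{\mathbf m}})\le{}&C_1\,\mathbb E\Big[\min_{\mathbf m\in\widetilde{\mathcal M}}\Big(\inf_{t\in\mathcal S_{\mathbf m}}\mathrm{KL}^{\otimes\mathrm n}(s_0,t)+2\frac{\mathrm{pen}(\mathbf m)}N\Big)\Big]\\
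&+C_2(1\vee\tau)\frac{\Xi^2}N+\frac{\eta+\eta'}N.
\end{aligned}\tag{11}
$$

**Remark 2.** Part (ii) is Theorem 1 of NNNC, with explicit values for its three unspecified constants. As required there, $\kappa$ and $C_2$ depend only on $\rho$ and $C_1$. The constant $C$ does not involve $N$, $\rho$, $C_1$, $\tau$, $s_0$, the design or the weights.

Our $C$ does involve the tolerances when they are large. The proof shows that $C=C_0$ suffices in (11) whenever $\epsilon_{KL}+\eta+\eta'\le\min_{\mathbf m}\mathrm{pen}(\mathbf m)$. The appendix of NNNC computes a value of $C$ that is logarithmic in the bounds (4) and free of the tolerances. The following example shows that no value with both properties makes (11) true for every $\eta$. We make no claim about tolerance-free constants of faster growth.

**Proposition 3.** *Fix $\rho\in(0,1)$. There is a sequence of problems indexed by $N$, with a fixed index set $\mathcal M$, with $A=N^2$, and with $s_0$ in every model, that has the following property. For $\eta'=0$ and a suitable $\eta=\eta_N$, there is an estimator that is a PMLE for every penalty and satisfies*

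$$
N\,\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s_{\widehat{\mathbf m}})\ge\eta+\tfrac14(\ln N)^{7/4}\qquad\text{for all large }N.
$$

In these problems, take $\tau=\xi_{\mathbf m}=1$ and equality in (9). For any fixed $C_1,\kappa,C_2$, inequality (11) would bound the left side by $\eta+O(C+\ln N)$. This rules out $C=O(\ln N)$.

## 4. Conclusion and perspectives

The oracle inequality for PSGaBloME models follows from one finite cover and one exponential moment bound. The Gaussian form of the experts is used only in Lemma 5, so other expert families require only an analogue of that lemma. The argument relies on the factor $\ln N$ in the penalty. It does not recover the logarithm-free penalties that chaining can give for models with bounded local entropy.

## Appendix A. Proof of Theorem 1

**Sketch of the proof.** Lemma 5 replaces the estimator by a member of a fixed finite family. Lemma 4 then bounds the risk by the expected penalized criterion. By definition of the PMLE, this criterion is at most its value at the oracle, up to the tolerances. A second use of Lemma 4 bounds that value.

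### A.1. A selection bound and a finite cover

**Lemma 4.** *Let $T\ge1$ and $\beta\in(0,1)$. Let $(t_i)$ be a finite deterministic family of conditional densities with $t_i\ge e^{-T}s_0$, and let $(z_i)$ be real numbers with $\sum_ie^{-z_i}=\Xi$. Then every random index $I$ satisfies*

$$
\big|\mathbb EL(t_I)-\mathbb E\Lambda(t_I)\big|\le\beta\,\mathbb E\Lambda(t_I)+\frac{2T}\beta\big(\mathbb Ez_I+\ln\Xi\big).
$$

**Lemma 5.** *For each $\mathbf m\in\mathcal M$ there is a finite deterministic set $\mathcal U_{\mathbf m}$ of continuous conditional densities such that*

$$
\ln\operatorname{card}(\mathcal U_{\mathbf m})\le2(C_0+\ln N)\dim(\mathcal S_{\mathbf m}),
$$

*and every $s\in\mathcal S_{\mathbf m}$ satisfies $s\le e^{1/N}u$ everywhere for some $u\in\mathcal U_{\mathbf m}$.*

### A.2. Details of the proof

Write $\widehat s=\widehat s_{\widehat{\mathbf m}}$ and $a=2/[\beta\rho(1-\rho)]$, so that $\kappa=3a/\beta$ and $C_2=2a/(1-\beta)$.

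**Step 1: Passing to the cover.** Order each $\mathcal U_{\mathbf m}$, and let $\widehat u$ be the first element of $\mathcal U_{\widehat{\mathbf m}}$ with $\widehat s\le e^{1/N}\widehat u$. By continuity this condition can be checked on a countable set, so $\widehat u$ is measurable. Concavity of the logarithm gives

$$
\frac1\rho L\big(\widehat u^{(\rho)}\big)\le L(\widehat u)\le L(\widehat s)+1.\tag{12}
$$

At each $\mathbf x$, both $\widehat u$ and $\widehat s$ integrate to one in $\mathbf y$. Hence $\int(\widehat u-\widehat s)_+=\int(\widehat s-\widehat u)_+\le1-e^{-1/N}\le1/N$. Using $\ln z\le z-1$ and $\widehat s^{(\rho)}\ge(1-\rho)s_0$, we obtain

$$
\frac1\rho\int s_0\ln\frac{\widehat u^{(\rho)}}{\widehat s^{(\rho)}}\le\int s_0\,\frac{(\widehat u-\widehat s)_+}{\widehat s^{(\rho)}}\le\frac1{(1-\rho)N}.
$$

Integrating over the law of each covariate and summing yields

$$
N\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s)\le\frac1\rho\Lambda\big(\widehat u^{(\rho)}\big)+\frac1{1-\rho}.\tag{13}
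$$

**Step 2: The estimator.** Apply Lemma 4 to the densities $u^{(\rho)}$, indexed by the pairs $(\mathbf m,u)$ with $\mathbf m\in\mathcal M$ and $u\in\mathcal U_{\mathbf m}$. Give such a pair the weight $z_{\mathbf m}=\xi_{\mathbf m}+\ln\operatorname{card}(\mathcal U_{\mathbf m})$, so that the Kraft sum over all pairs is $\Xi$. We may take $T=1/(1-\rho)$, because $e^{-T}\le1/T=1-\rho$. At the index $(\widehat{\mathbf m},\widehat u)$, the lemma gives

$$
(1-\beta)\,\mathbb E\Lambda\big(\widehat u^{(\rho)}\big)\le\mathbb EL\big(\widehat u^{(\rho)}\big)+\rho a\big(\mathbb Ez_{\widehat{\mathbf m}}+\ln\Xi\big).
$$

Divide by $\rho$, and use (12), (13) and $1+1/(1-\rho)\le a$:

$$
\begin{aligned}
(1-\beta)N\,\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s)&\le\mathbb E\big[L(\widehat s)+a(1+z_{\widehat{\mathbf m}})\big]+a\ln\Xi\\
&\le\mathbb E\big[L(\widehat s)+\mathrm{pen}(\widehat{\mathbf m})\big]+a\ln\Xi.
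\end{aligned}\tag{14}
$$

The last line follows from (9), since $\kappa\ge3a$ and Lemma 5 gives $1+z_{\mathbf m}\le3(C_0+\ln N)\dim(\mathcal S_{\mathbf m})+\xi_{\mathbf m}$. The expectation of $L(\widehat s)$ is well defined because (12) bounds it below by an integrable variable.

**Step 3: The oracle.** Let $\mathbf m^*$ be the first minimizer over $\widetilde{\mathcal M}$ of $\inf_{t\in\mathcal S_{\mathbf m}}\Lambda(t)+\mathrm{pen}(\mathbf m)$, and let $V$ be the minimum value. By (6) and (7),

$$
L(\widehat s)+\mathrm{pen}(\widehat{\mathbf m})\le L(\bar s_{\mathbf m^*})+\mathrm{pen}(\mathbf m^*)+\eta+\eta'.\tag{15}
$$

Apply Lemma 4 to $(\bar s_{\mathbf m})_{\mathbf m\in\mathcal M}$, with weights $\xi_{\mathbf m}$, with $T=1\vee\tau$, and at the index $\mathbf m^*$. Since $2/\beta\le a\le\beta\kappa$, condition (9) gives $2T\xi_{\mathbf m}/\beta\le\beta\,\mathrm{pen}(\mathbf m)$. Therefore

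$$
\mathbb EL(\bar s_{\mathbf m^*})\le(1+\beta)\,\mathbb E\Lambda(\bar s_{\mathbf m^*})+\beta\,\mathbb E\,\mathrm{pen}(\mathbf m^*)+a(1\vee\tau)\ln_+\Xi.\tag{16}
$$

By (8), $\Lambda(\bar s_{\mathbf m^*})+\mathrm{pen}(\mathbf m^*)\le V+\epsilon_{KL}$. Combining (14)–(16), we get

$$
(1-\beta)N\,\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s)\le(1+\beta)(\mathbb EV+\epsilon_{KL})+\eta+\eta'+2a(1\vee\tau)\ln_+\Xi.
$$

Since $(1+\beta)/(1-\beta)=C_1$, dividing by $(1-\beta)N$ proves (i).

In case (ii), $\epsilon_{KL}+\eta+\eta'\le C\le\mathrm{pen}(\mathbf m)$ for every $\mathbf m$. The last term of (10) is then absorbed by doubling the penalty. As $\ln_+\Xi\le\Xi^2$, inequality (11) follows. ∎

## Appendix B. Lemma proofs

### B.1. Proof of Lemma 4

Let $f(x)=e^x-1-x$, and let $\lambda=\pm\beta/(2T)$ with either sign. We first show that

$$
f(\lambda\ell)\le2T\lambda^2f(-\ell)\qquad\text{for all }\ell\le T.\tag{17}
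$$

Write $f(x)=x^2r(x)$, where $r(x)=\int_0^1(1-v)e^{vx}\,dv$ is positive and increasing. We need $r(\lambda\ell)\le2T\,r(-\ell)$. For $\ell\le0$, this holds because $\lambda\ell\le-\ell$. For $0\le\ell\le T$,

$$
r(\lambda\ell)\le r(1)=e-2\le\frac2e=2f(-1)\le\frac{2f(-T)}T=2T\,r(-T)\le2T\,r(-\ell).
$$

Here $f(-1)\le f(-T)/T$ holds because $f$ is convex and $f(0)=0$. This proves (17).

Fix $i$ and put $\ell_n=\ln(s_0/t_i)(\mathbf Y_n\mid\mathbf X_n)$. Then $\ell_n\le T$ and $\mathbb Ee^{-\ell_n}\le1$. Hence $\ell_n$ is integrable and $\mathbb Ef(-\ell_n)\le\mathbb E\ell_n$. By (17) and $2T\lambda^2=\beta|\lambda|$,

$$
\mathbb Ee^{\lambda\ell_n}=1+\lambda\,\mathbb E\ell_n+\mathbb Ef(\lambda\ell_n)\le\exp\big\{(\lambda+\beta|\lambda|)\,\mathbb E\ell_n\big\}.
$$

By independence, $Z_i=\lambda\big(L(t_i)-\Lambda(t_i)\big)-\beta|\lambda|\Lambda(t_i)$ satisfies $\mathbb Ee^{Z_i}\le1$. Jensen's inequality now gives

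$$
\mathbb E[Z_I-z_I]\le\ln\mathbb Ee^{Z_I-z_I}\le\ln\sum_ie^{-z_i}\,\mathbb Ee^{Z_i}\le\ln\Xi.
$$

Dividing by $|\lambda|$ and using both signs of $\lambda$ proves the lemma. ∎

### B.2. Proof of Lemma 5

**Step 1: Coordinates.** Write the $Q\times j$ relevant part of $\boldsymbol\Upsilon_{kd}$ as $\mathbf F\mathbf G$, where $\mathbf F\in\mathbb R^{Q\times R_{kd}}$ has orthonormal columns. The entries of $\mathbf F$ are at most $1$ in absolute value, and those of $\mathbf G$ are at most $\sqrt Q\,C_{\boldsymbol\Upsilon}$. Since $R_{kd}\le j\wedge Q$, the two factors have $R_{kd}(Q+j)\le2R_{kd}(Q+j-R_{kd})$ entries.

Encode a density of $\mathcal S_{\mathbf m}$ by these factors, the intercepts $\boldsymbol\upsilon_{k0}$, the upper triangular entries of the covariance blocks and, if $K\ge2$, the gate coefficients. By (3)–(5), the code is a point of $[-A,A]^M$, where $Q+j\le M\le2\dim(\mathcal S_{\mathbf m})$.

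The quantities $w_k(\mathbf x)$, $\mathbf v_k(\mathbf x)$ and $\boldsymbol\Sigma_k$ are defined on this whole cube, with $w_1=0$ if $K=1$. Changing one coordinate by at most $h$ moves each of them, in norm, by at most $jAh$ for an entry of $\mathbf F$, by at most $\sqrt QAh$ for an entry of $\mathbf G$, and by at most $h$ otherwise. Changing all $M$ coordinates in turn thus moves each of them by at most $M^2Ah$.

**Step 2: The grid.** Set $\delta=1/(4QN)$ and $h=\delta/(MA)^2$. Divide the cube into cells of side at most $h$. The number of intervals needed on each axis is

$$
\lceil2A/h\rceil=\lceil8QNM^2A^3\rceil\le N(3MA)^3\le Ne^{C_0}.
$$

In each cell containing the code of some element of $\mathcal S_{\mathbf m}$, fix one such code, and mark its parameters with primes. Put into $\mathcal U_{\mathbf m}$ the density

$$
u(\mathbf y\mid\mathbf x)=\sum_{k=1}^Kg_k'(\mathbf x)\,\phi\big(\mathbf y;\mathbf v_k'(\mathbf x),(1+\delta)^2\boldsymbol\Sigma_k'\big).
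$$

Then $\ln\operatorname{card}(\mathcal U_{\mathbf m})\le M(C_0+\ln N)$, which is the required bound.

**Step 3: Domination.** Let $s\in\mathcal S_{\mathbf m}$, and let $u$ come from the cell of its code. Fix $k$ and $\mathbf x$, and drop them from the notation. By Step 1, each of $|w-w'|$, $\|\mathbf v-\mathbf v'\|$ and $\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|$ is at most $\delta/A$. Both covariance matrices have eigenvalues at least $1/A$, so

$$
\|\mathbf v-\mathbf v'\|_{\boldsymbol\Sigma}\le\delta,\qquad\boldsymbol\Sigma\preceq(1+\delta)\boldsymbol\Sigma',\qquad\boldsymbol\Sigma'\preceq(1+\delta)\boldsymbol\Sigma.
$$

With $b=\|\mathbf y-\mathbf v\|_{\boldsymbol\Sigma}$, the inequality $2b\le b^2+1$ gives

$$
\|\mathbf y-\mathbf v'\|_{\boldsymbol\Sigma'}^2\le(1+\delta)(b+\delta)^2\le(1+\delta)^2(b^2+\delta).
$$

Moreover, $\det\big((1+\delta)^2\boldsymbol\Sigma'\big)\le(1+\delta)^{3Q}\det\boldsymbol\Sigma$. Hence

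$$
\frac{\phi(\mathbf y;\mathbf v,\boldsymbol\Sigma)}{\phi(\mathbf y;\mathbf v',(1+\delta)^2\boldsymbol\Sigma')}\le(1+\delta)^{3Q/2}e^{\delta/2}\le e^{2Q\delta}.
$$

Every gate score moves by at most $\delta$, so $g_k\le e^{2\delta}g_k'$. Summing over $k$ gives $s\le e^{4Q\delta}u=e^{1/N}u$. ∎

## Appendix C. Proof of Proposition 3

The example places a narrow expert of small weight on a chance cluster of observations. Throughout, $N$ is large and implied constants depend only on $\rho$.

Take $P=Q=D_W^*=D_V^*=1$, $K^*=2$, $C_{\boldsymbol\Upsilon}=C_{\boldsymbol\Sigma}=1$, $C_{\boldsymbol\omega}=\ln N$ and $c_{\boldsymbol\Sigma}=N^{-2}$. Let $s_0(y\mid x)=\phi(y;x,1)$, which lies in every model, and let all $X_n=0$. Let $\widetilde{\mathcal M}=\{\mathbf m\}$ be the model with $K=2$, so that (7) holds for every penalty.

Put $p=N^{-1/2}$, $\gamma=\phi(\cdot\,;0,1)$ and $\gamma_\mu=\phi(\cdot\,;\mu,N^{-2})$. For each $\mu\in[0,1]$, the model contains a density $t_\mu$ that equals $(1-p)\gamma+p\gamma_\mu$ at $x=0$.

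**Step 1: The loss of $t_\mu$.** Since $t_\mu^{(\rho)}/\gamma\le(1-\rho p)(1+\gamma_\mu/\gamma)$,

$$
\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,t_\mu)\ge p-\frac1\rho\int\gamma\ln(1+\gamma_\mu/\gamma).
$$

On the interval $|y-\mu|\le\sqrt{2\ln N}/N$, the integrand is $O(\ln N)$. Outside it, the integrand is at most $\gamma_\mu$, whose integral there is at most $2/N$. Thus, uniformly in $\mu$,

$$
N\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,t_\mu)\ge\sqrt N-O\big((\ln N)^{3/2}\big).\tag{18}
$$

**Step 2: A cluster.** Cut $[0,1]$ into $N$ equal intervals, and let $z=\lceil(\ln N)^{3/4}\rceil$. Each interval has probability $q\in[1/(5N),1/(2N)]$ under $\gamma$. It therefore contains at least $z$ observations with probability at least

$$
\binom Nzq^z(1-q)^N\ge\tfrac12(5z)^{-z}\ge N^{-1/2}.
$$

Multinomial counts $(n_i)$ satisfy $\mathbb P(n_i\le c_i\text{ for all }i)\le\prod_i\mathbb P(n_i\le c_i)$ for any thresholds $c_i$ (Mallows, 1968). So, with probability at least $1-e^{-\sqrt N}$, some interval contains at least $z$ observations.

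Let $\widehat\mu$ be the midpoint of the first such interval. The ratio $t_{\widehat\mu}/\gamma$ is at least $\sqrt N/2$ on that interval, and at least $1-p$ everywhere. Hence

$$
L(t_{\widehat\mu})\le-N\ln(1-p)-z\ln(\sqrt N/2)\le\sqrt N-\tfrac12(\ln N)^{7/4}+O(\ln N).\tag{19}
$$

**Step 3: The estimator.** Every $u\in\mathcal U_{\mathbf m}$ has $\mathbb Ee^{-L(u)}\le1$. By Lemma 5, Markov's inequality and a union bound, with probability at least $1-1/N$,

$$
\inf_{t\in\mathcal S_{\mathbf m}}L(t)\ge-1-\ln\big(N\operatorname{card}(\mathcal U_{\mathbf m})\big)\ge-O(\ln N).
$$

Set $\eta=\sqrt N-\frac13(\ln N)^{7/4}$. Together with (19), the last bound shows that $t_{\widehat\mu}$ is defined and satisfies (6) with probability at least $1-2/N$. Take $\widehat s_{\mathbf m}=t_{\widehat\mu}$ on that event, and any density satisfying (6) otherwise. The loss is nonnegative, so (18) gives

$$
N\,\mathbb E\,\mathrm{JKL}_\rho^{\otimes\mathrm n}(s_0,\widehat s_{\mathbf m})\ge\sqrt N-O\big((\ln N)^{3/2}\big)\ge\eta+\tfrac14(\ln N)^{7/4}
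$$

for all large $N$. ∎
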